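# Tight Welfare Bounds for Operation-Time Privacy of Primary Users Under Planar Path Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—A spectrum administrator who hides which primary users are active loses social welfare. We determine this loss for one timeslot in planar networks. We assume that interference follows a power law of exponent $\alpha>2$ up to a bounded factor, that valuations have bounded ratio, and that each base station uses at most a fixed fraction $\sigma<1$ of any interference threshold. Let $D$ bound the number of base stations per unit square. Allow each active primary user an outage probability between $1/(1+e^{\varepsilon})$ and $1/2$, and require the welfare guarantee with a fixed probability $p\in(1/2,1)$. Then the best worst-case approximation ratio under $\varepsilon$-differential privacy is $D^{\Theta(e^{-\varepsilon})}$, up to a constant factor. Hence a budget of $\ln\ln D\pm O(1)$ is necessary and sufficient for a constant ratio, however many primary users there are. With an exact power law and sufficiently small $\sigma$, such a budget gives a ratio arbitrarily close to 1. Our scheme is truthful and its payments are private. Schemes with no outage, including PriDSS, have worst-case ratio $\Omega(D)$ at every finite budget.**

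***Index Terms*—Dynamic spectrum sharing, operation-time privacy, differential privacy, lower bound, social welfare, truthful auction.**

## I. Introduction

SPECTRUM sharing is valuable because secondary users (SUs) can transmit where primary users (PUs) are idle. An assignment that exploits idle PUs, however, tells the SUs who is idle. Dong, Gong, Ma, and Guo [1] formalized this concern as differential operation-time privacy and proposed the auction PriDSS. We ask how much welfare any scheme with this kind of privacy can obtain.

PriDSS respects the threshold of every PU, active or not. Under pure differential privacy this is unavoidable if no active PU may ever be disturbed. To gain from idle PUs, a scheme must accept some probability of outage. The question is then how large the privacy budget $\varepsilon$ must be.

The difficulty is that interference accumulates over many distance scales. If each PU's status is perturbed separately, one false alarm inside a large idle region can destroy most of that region's welfare. If PUs are merged into large groups, the room between active PUs is lost. Querying every scale spends privacy at every scale.

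First, we prove a lower bound for all private schemes. Second, we match it with a scheme, LadderDSS, which forms groups adaptively and tests each PU at most once. Finally, we give examples showing why its ingredients are needed. Under the path-loss, load, and valuation assumptions of Section III, and at fixed confidence $p\in(1/2,1)$, the results are as follows.

- *The tradeoff:* When the allowed outage per PU lies in $[1/(1+e^\varepsilon),1/2]$, the optimal ratio at density $D$ is $D^{\Theta(e^{-\varepsilon})}$ up to a constant factor. When it is below $pe^{-\varepsilon}$, the optimal ratio is $\Theta(D)$.
- *Nearly full welfare:* With an exact power law and sufficiently small individual loads, a budget of $\ln\ln D+O(1)$ gives any fixed ratio above 1.
- *Separations:* Without path loss, a constant ratio for $N$ SUs can require a budget of $\ln N-O(1)$. With path loss but with groups fixed in advance, it can require $\Omega(\ln D)$.

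Section II reviews related works, and Section III gives the model. Section IV proves the lower bound. Sections V and VI present and analyze LadderDSS. Section VII contains the separating examples, and Section VIII concludes.

## II. Related Works

We discuss the privacy of PUs, then optimization with private constraints, and then the techniques that we borrow.

Bahrak *et al.* [2] hide PUs by padding operation intervals and by clustering PUs. Clark and Psounis [3] study false PU entries. Later works balance location privacy against interference and utility [4], [5], or obfuscate the occupied frequency over time [6]. The closest work is [1], whose privacy notion and selection problem we adopt. Its welfare bound is a fraction of the optimum minus $O(\ln N)$, where the fraction is the least total interference of an SU divided by the sum of all thresholds. It gives no impossibility result.

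Hsu *et al.* [7] introduced linear programs in which the presence of a constraint is private. For packing programs with $N$ variables and fixed accuracy, Ene *et al.* [8] approximately satisfy all but $\tilde O(N^{1.5}/\varepsilon)$ constraints under approximate differential privacy. They also give an instance-dependent bound. Guarantees of this form promise nothing to a particular constraint. Muñoz Medina *et al.* [9] study private right-hand sides. They observe that a purely private, always feasible algorithm must be feasible for every database. The zero-outage case of Theorem 2 is an instance of their observation.

Our lower bounds apply the standard packing argument [10], and our tests use randomized response [11]. Private quadtrees [12], [13] also adapt to the data, but they release noisy counts. Lemma 5 is a form of the Marcinkiewicz integral estimate [14], and similar averaging is used for link selection in [15]. The cores in Section VI come from a Calderón–Zygmund stopping rule [14].

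Our result differs from these works in three ways. Each active PU has its own outage guarantee at its exact threshold. The welfare guarantee is multiplicative and independent of the number of PUs. It is also matched by a lower bound at every budget. To our knowledge, this tradeoff and the adaptive grouping that attains it are new.

## III. System and Adversary Model

### A. System Model

We consider one channel and one timeslot. The PUs form a finite set $Y\subset\mathbb R^2$, and $S\subseteq Y$ is the set of active PUs. SU $n\in\{1,\dots,N\}$ is served by a base station at $z_n\in\mathbb R^2$ and has valuation $v_n\in[1,\kappa]$. We identify an SU with its station.

The *load* $a_n(y)$ is the interference of station $n$ at PU $y$, divided by the threshold of $y$. We assume that, in a suitable unit of length,

$$\mu^{-1}|z_n-y|^{-\alpha}\le a_n(y)\le |z_n-y|^{-\alpha},\qquad a_n(y)\le\sigma, \tag{1}$$

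for constants $\alpha>2$, $\mu\ge1$, and $\sigma\in(0,1)$. The factor $\mu$ absorbs bounded differences in powers, thresholds, and shadowing. Equal powers and thresholds with fourth-power two-ray loss give $\mu=1$ and $\alpha=4$. The preprocessing in [1] ensures that loads are at most 1, while we need the strict bound $\sigma<1$.

Each square of the unit grid contains at most $D$ stations, where $D\ge2$ is an integer. For $N\ge2$ one may always take $D=N$.

### B. Adversary Model

The administrator is trusted. SUs may misreport valuations but not locations. The adversary knows the network and the bids, and sees all winners and all payments.

*Definition 1:* A scheme is *$(\varepsilon,\delta)$-private* if, for all bids, all $S,S'$ differing in one PU, and all events $E$ determined by the winners and payments,

$$\Pr\nolimits_S[E]\le e^{\varepsilon}\Pr\nolimits_{S'}[E]+\delta .$$

When $\delta=0$ it is *$\varepsilon$-private*.

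## IV. Limits of Private Secondary Users Selection

### A. Problem Formulation

A set $W$ of SUs is *$S$-feasible* if $\sum_{n\in W}a_n(y)\le1$ for all $y\in S$. Let $\mathrm{OPT}(S)$ be the largest total valuation $v(W)$ of an $S$-feasible set.

*Definition 2:* Let $W$ be the random winner set of a scheme. The scheme has *outage* $\beta$ if

$$\Pr\nolimits_S\Big[\sum_{n\in W}a_n(y)>1\Big]\le\beta\quad\text{for all }S\text{ and all }y\in S.$$

It has *ratio* $\rho\ge1$ at *confidence* $p$ if $\Pr_S[v(W)\ge \mathrm{OPT}(S)/\rho]\ge p$ for all $S$ and all truthful bids.

### B. A Lower Bound for Every Scheme

*Lemma 1:* Let $E_1,\dots,E_J$ be disjoint events for an $(\varepsilon,\delta)$-private scheme. Suppose that each has probability at least $\pi>\delta$ under some one-element active set. Then $J\le e^\varepsilon/(\pi-\delta)$.

*Proof:* Each event has probability at least $e^{-\varepsilon}(\pi-\delta)$ under $S=\emptyset$. ∎

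*Theorem 2:* Let $k=\lceil1/\sigma\rceil$ and $D\ge k$. There is a network satisfying (1), with $\mu=1$, $N=D$, and unit valuations, on which the following holds. Every $(\varepsilon,\delta)$-private scheme with outage $\beta$ and ratio $\rho$ at confidence $p>\beta+\delta$ satisfies

$$\rho\ \ge\ \frac1{1+\sigma}\Big(\frac Dk\Big)^{(p-\beta-\delta)e^{-\varepsilon}}. \tag{2}$$

If $e^\varepsilon\beta+\delta<p$, then $\rho\ge D/k$.

*Proof:* Put all stations at the origin. For $j=k,\dots,D$, put a PU $y_j$ at distance $j^{1/\alpha}$. Every load at $y_j$ is $1/j$, so $\mathrm{OPT}(\{y_j\})=j$. Under $S=\{y_j\}$, the event $j/\rho\le|W|\le j$ has probability at least $p-\beta$.

Set $j_0=k$ and $j_{i+1}=\lfloor\rho j_i\rfloor+1$. The events for distinct terms are disjoint, and $j_{i+1}\le\rho(1+\sigma)j_i$. If exactly $J$ terms are at most $D$, then

$$D<j_J\le k\big(\rho(1+\sigma)\big)^J .$$

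Lemma 1 gives $J\le e^\varepsilon/(p-\beta-\delta)$, which proves (2).

For the last claim, compare $\emptyset$ with $\{y_k\}$. This gives $\Pr_\emptyset[|W|>k]\le e^\varepsilon\beta+\delta<p$. Since $\mathrm{OPT}(\emptyset)=D$, we must have $D/\rho\le k$. ∎

PriDSS has outage zero, so its ratio on this network is at least $D/k$. The network is so simple that one might expect richer geometries to force a much larger loss than (2). The next two sections show that they do not.

## V. Secondary Users Selection by Adaptive Group Tests

### A. Background

Put $q=1/(1+e^\varepsilon)$. To *test* a group $G$ of PUs, take the bit indicating whether $G\cap S\neq\emptyset$ and flip it independently with probability $q$. If the result is 1, all PUs of $G$ are *flagged*. Otherwise they are *released*.

For $T\subseteq Y$, the *VCG auction for $T$* selects a $T$-feasible set of maximum total bid, with fixed tie-breaking. Each winner pays the loss in welfare that it causes to the others. This auction is truthful and individually rational [16].

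A *dyadic square* is a set $Q=2^j([i,i+1)\times[i',i'+1))$ with $i,i',j\in\mathbb Z$. Its side is $\ell_Q$ and its center is $c_Q$. The *weight* of a family of squares is $w(\mathcal F)=\sum_{Q\in\mathcal F}\ell_Q^\alpha$.

For an integer $a\ge1$, let $Q[a]$ be the block of $(2a+1)^2$ dyadic squares of side $\ell_Q$ centered at $Q$. If $P\subseteq Q$, then $P[a]\subseteq Q[a]$. For $x\in Q$,

$$\|x-t\|_\infty\le a\ell_Q\ \Longrightarrow\ t\in Q[a]\ \Longrightarrow\ \|x-t\|_\infty<(a+1)\ell_Q. \tag{3}$$

### B. The LadderDSS Scheme

The scheme has integer parameters $A,s\ge1$ and two powers of two, $\gamma\le1\le\ell_0$. They are chosen in Section VI and depend on neither $S$ nor the bids.

A dyadic square $Q$ is *heavy* if $\ell_Q\ge\ell_0$ and $Q$ contains at least $\ell_Q^\alpha$ stations. Such a square contains at most $D\ell_Q^2$ stations, so

$$\ell_Q\le2^L,\qquad L=\frac{\log_2D}{\alpha-2}.$$

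Because $\alpha>2$, a heavy square of side greater than $\ell_0$ has a heavy child. Fix one such child for each. Starting from a heavy square $Q$, follow these children down to side $\ell_0$, and keep $Q$ and every $s$-th square after it. These nested squares are the *rungs* of the *ladder* of $Q$. A ladder has at most $R=1+\lfloor L/s\rfloor$ rungs.

To *probe* a square $P$, divide $P[A]$ into $m=(2A+1)^2/\gamma^2$ dyadic *cells* of side $\gamma\ell_P$. In each cell that contains untested PUs, test those untested PUs as one group.

**Algorithm 1: LadderDSS.**

**Input:** The network, the active set $S$, and the bids.
**Output:** Winners and payments.

1. Mark all PUs untested.
2. Give each heavy square $Q$ one *turn*, in nonincreasing order of side. In the turn of $Q$, visit its rungs $P$ from smallest to largest:
   - if $Q[1]$ contains a flagged PU, end the turn;
   - otherwise, probe $P$.
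3. Let $T$ be the set of PUs that are flagged or still untested.
4. Run the VCG auction for $T$.

Large squares go first, so their surroundings are tested before many small tests can raise a false alarm there. Each ladder is climbed from below, so a coarse test is made only after a smaller region has been secured. The welfare of that region pays for the coarseness of the test.

There are at most $N(L+1)$ heavy squares, so Steps 1–3 take polynomial time. We make no such claim for Step 4. Any deterministic truthful approximation algorithm for the nonprivate problem can replace it, and the ratios then multiply.

## VI. Performance Analysis

We establish privacy, then the welfare guarantee, and then truthfulness.

### A. Differential Operation-Time Privacy

*Theorem 3:* LadderDSS is $\varepsilon$-private and has outage $q=1/(1+e^\varepsilon)$.

*Proof:* The earlier test results determine the next group, and no PU is tested twice. The probability of a complete sequence of results is a product of factors $q$ and $1-q$. Changing the status of one PU changes at most one factor, by a ratio of at most $(1-q)/q=e^\varepsilon$. Winners and payments are functions of this sequence and the bids, so privacy follows.

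An active PU is missing from $T$ only if its one test is flipped, which has probability at most $q$. The winners respect every threshold in $T$. ∎

### B. Approximate Social Welfare Maximization

*Theorem 4:* Fix $\alpha>2$ and $\eta\in(0,1)$. For every $\varepsilon>0$ and every network of Section III, LadderDSS with suitable parameters has the following ratios at confidence $1-\eta$.

1. The ratio is at most $\kappa C'D^{Ce^{-\varepsilon}}$, where $C=C(\alpha,\eta)$ and $C'=C'(\alpha,\mu,\sigma)$.
2. If $\mu=1$ and $\sigma\le\sigma_0(\alpha,\kappa,\eta)$, the ratio is at most $(1+\eta)D^{Ce^{-\varepsilon}}$, where $C=C(\alpha,\kappa,\eta)$.

The scheme's welfare is $\mathrm{OPT}(T)$, which we compare with $\mathrm{OPT}(S)$ through four lemmas. The first controls interference from distant squares. Put $\theta=(\alpha-2)/2$.

*Lemma 5:* There is $C_1=C_1(\alpha)\ge1$ with the following property. Let $\mathcal F$ be a finite family of disjoint dyadic squares, let $A\ge1$ be an integer, and let $\xi\in(0,1)$. Then some $\mathcal F'\subseteq\mathcal F$ has $w(\mathcal F\setminus\mathcal F')\le\xi w(\mathcal F)$ and

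$$\sum_{Q\in\mathcal F':\ t\notin Q[A]}\Big(\frac{\ell_Q}{\operatorname{dist}(t,Q)}\Big)^\alpha\le\frac{C_1A^{-\theta}}{\xi}\quad\text{for all }t\in\mathbb R^2. \tag{4}$$

*Proof:* Let $u_P(t)=\ell_P/(A\ell_P+|t-c_P|)$ and $\Phi(t)=\sum_{P\in\mathcal F}u_P(t)^\alpha$. Take distinct $P,Q\in\mathcal F$ with $\ell_P\le\ell_Q$. For every $x\in P$, the number $u_P(c_Q)$ is at most $1/A$ and at most $\ell_P/|x-c_Q|$. Writing $\alpha=\theta+(2+\theta)$ and averaging over $x$ gives

$$u_P(c_Q)^\alpha\le A^{-\theta}\ell_Q^\theta\int_P|x-c_Q|^{-2-\theta}\,dx .$$

These squares $P$ are disjoint and lie at distance at least $\ell_Q/2$ from $c_Q$. Summing over them and adding the term $P=Q$ yields

$$\sum_{P:\ \ell_P\le\ell_Q}u_P(c_Q)^\alpha\le C_0A^{-\theta},\qquad C_0=1+2^{1+\theta}\pi/\theta .$$

If $\ell_P>\ell_Q$, then $\ell_Qu_P(c_Q)\le\ell_Pu_Q(c_P)$. Hence

$$\sum_{Q\in\mathcal F}\ell_Q^\alpha\Phi(c_Q)\le2C_0A^{-\theta}w(\mathcal F).$$

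Let $\mathcal F'$ consist of the squares with $\Phi(c_Q)\le2C_0A^{-\theta}/\xi$. Markov's inequality gives the weight bound.

Given $t$, choose $Q\in\mathcal F'$ whose center is nearest to $t$. For each $P\in\mathcal F'$ we have $|c_Q-c_P|\le2|t-c_P|$, so $u_P(t)\le2u_P(c_Q)$. If $t\notin P[A]$, then $\operatorname{dist}(t,P)\ge A\ell_P$, so $\ell_P/\operatorname{dist}(t,P)\le3u_P(t)$. Thus (4) holds with $C_1=2\cdot6^\alpha C_0$. ∎

The next lemma is the source of the double logarithm. It holds however many PUs there are and whatever the test results are.

*Lemma 6:* There is $B=B(A,\gamma)$ with the following property. For every heavy square $Q$ and every execution, at most $BR$ tests made by the end of the turn of $Q$ involve a PU in $Q[A]$.

*Proof:* Write $\ell=\ell_Q$. Call such a test *coarse* if it belongs to the probe of a rung of side at least $\ell$, and *fine* otherwise.

The block $Q[A]$ consists of $m$ dyadic squares of side $\gamma\ell$. Each coarse test removes the last untested PU from at least one of them. So there are at most $m$ coarse tests.

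Call a turn *relevant* if it contains a fine test. The rung $P$ of that test has $\ell_P\le\ell/2$, and $P[A]$ meets $Q[A]$. By (3), $P\subseteq Q[2A]$. So the square that owns a relevant turn meets $Q[2A]$, and by the order of turns its side is at least $\ell$.

Let $\lambda=(4A+1)\ell$ be the side of $Q[2A]$, and put $\lambda'=(A+2)\lambda$. The number of dyadic squares that meet $Q[2A]$ and have side in $[\ell,\lambda')$ is at most some $B_0=B_0(A)$. We claim that at most one relevant turn belongs to a square of side at least $\lambda'$. Consider the first such turn, with fine rung $P$.

Suppose that it probes a rung $P'$ of side at least $\lambda$. Since $P'\supseteq P$, (3) gives $P'[A]\supseteq Q[2A]$. All PUs in $Q[A]$ are then tested, so no later turn is relevant.

Otherwise the turn ends early. Its last probe, of a rung $P'\supseteq P$ of side less than $\lambda$, must have flagged a PU $t\in P'[A]$. By (3), $t$ is within $\ell_\infty$-distance $\lambda'$ of every point of $Q[2A]$. Hence $t\in Q''[1]$ for every square $Q''$ of side at least $\lambda'$ that meets $Q[2A]$. The later turns of these squares end without a probe. This proves the claim.

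Each turn has at most $mR$ tests, so $B=(B_0+2)m$ suffices. ∎

From now on assume $\ell_0^\alpha\ge2C_1$. Call a heavy square $Q$ *vacant* if $Q[1]\cap T=\emptyset$. We use the following notation.

| Notation | Definition |
|---|---|
| $\mathcal V$ | the family of vacant squares |
| $\mathcal P$ | the family of probed squares |
| $n_0$ | the number of heavy squares of side $\ell_0$ that are not vacant |
| $n_1$ | the number of unit grid squares containing a station |

Note that $n_0\le n_1$.

*Lemma 7:* There are $C_2=C_2(\alpha)$ and $C_3=C_3(\alpha,\sigma)\ge1$ such that, in every execution,

$$w(\mathcal V)\le C_2\,\mathrm{OPT}(T), \tag{5}$$

$$n_1\le C_3\,\mathrm{OPT}(Y)\le C_3\,\mathrm{OPT}(T), \tag{6}$$

$$w(\mathcal P)\le2^{\alpha s+1}\big(w(\mathcal V)+\ell_0^\alpha n_0\big). \tag{7}$$

*Proof:* All dyadic subsquares of a square $Q$ together weigh $\ell_Q^\alpha/(1-2^{2-\alpha})$. So the maximal vacant squares, which are disjoint, weigh at least $(1-2^{2-\alpha})w(\mathcal V)$. Apply Lemma 5 to them with $A=1$ and $\xi=1/2$. From each retained square choose $\lfloor\ell_Q^\alpha/(2C_1)\rfloor\ge\ell_Q^\alpha/(4C_1)$ stations. By (1) and (4), the chosen set is $T$-feasible. Valuations are at least 1, so (5) follows.

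For (6), sort the occupied unit squares by their coordinates modulo an integer $\Delta+1$. Choose one station from each square of the largest class. This gives at least $n_1/(\Delta+1)^2$ stations at mutual distances at least $\Delta$. At most one of them is closer than $\Delta/2$ to a given PU, and at most $9\cdot4^i$ are within distance $2^i\Delta$. The load at that PU is at most

$$\sigma+\sum_{i\ge0}9\cdot4^i(2^{i-1}\Delta)^{-\alpha}.$$

This is at most 1 for a sufficiently large $\Delta=\Delta(\alpha,\sigma)$.

For (7), let $P$ be probed in the turn of $Q$. Suppose there is a rung $P'$ directly below $P$. All PUs of $P'[1]\subseteq Q[1]$ were tested before $P$ was probed, and none was flagged. So $P'$ is vacant. If instead $P$ is the lowest rung, it is fewer than $s$ levels above a heavy square of side $\ell_0$.

In both cases $P$ is at most $s$ levels above a square that is vacant or counted by $n_0$. Now use $\sum_{i=0}^s2^{\alpha i}\le2^{\alpha s+1}$. ∎

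We next decompose the optimum. Fix $S$ and an optimal $S$-feasible set $W^*$. The *mass* of a region is the number of stations of $W^*$ in it. By (1),

$$\text{a disk of radius $r$ centered at an active PU has mass at most }\mu r^\alpha. \tag{8}$$

A *core* is a maximal dyadic square $Q$ of mass at least $\mu(4\ell_Q)^\alpha$. The cores are disjoint and cover $W^*$, and they do not depend on the coin flips. By maximality, each has mass less than $\mu(8\ell_Q)^\alpha$. A core whose stations were all closer than $4\ell_Q$ to an active PU would overload it. Therefore

$$\operatorname{dist}(y,Q)\ge(4-\sqrt2)\ell_Q>2.5\,\ell_Q\quad\text{for all }y\in S. \tag{9}$$

A core is *small* if $\ell_Q<\ell_0$, and *large* otherwise. Large cores are heavy. Fix $\xi\in(0,1/2]$. We call a large core $Q$

- *unlucky* if one of the tests counted for $Q$ in Lemma 6 is flipped;
- *spoiled* if some tested group contains both a PU of $Q[A]$ and an active PU, and its cell has side greater than $\xi\ell_Q$;
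- *good* if it is neither unlucky nor spoiled.

*Lemma 8:* Put $\Gamma=9A^2(5A/\xi)^\alpha\gamma^{\alpha-2}$.

1. The total mass $U$ of the unlucky cores satisfies $\mathbb E\,U\le BRq|W^*|$.
2. The spoiled cores have total mass at most $\mu\Gamma w(\mathcal P)$.
3. A good core $Q$ is vacant, and every $t\in T\cap Q[A]$ is within distance $\sqrt2\,\xi\ell_Q$ of an active PU.

*Proof:* Whether a test is counted for $Q$ is determined before its coin is flipped. By Lemma 6, the expected number of flipped tests counted for $Q$ is at most $BRq$. This proves part 1.

Suppose that a cell of side $c$ contains an active PU $y$ and spoils $Q$. By (3), every point of $Q$ is within distance

$$\sqrt2\big((A+1)\ell_Q+c\big)\le5Ac/\xi$$

of $y$. By (8), all cores spoiled by this cell have total mass at most $\mu(5Ac/\xi)^\alpha$. Each $P\in\mathcal P$ has at most $9A^2/\gamma^2$ cells, of side $c=\gamma\ell_P$. Summing proves part 2.

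Now let $Q$ be good, and let $t\in Q[A]$ be flagged by the end of the turn of $Q$. The test of $t$ was not flipped, so its group contains an active PU. Its cell therefore has side at most $\xi\ell_Q$, and $t$ is within distance $\sqrt2\,\xi\ell_Q$ of that PU. Since $\sqrt2(1+\xi)<2.5$, (9) gives $t\notin Q[1]$.

Thus the turn of $Q$ does not end early, and $Q$ itself is probed. Every PU of $Q[A]$ is tested by the end of that turn. So the preceding paragraph applies to every $t\in T\cap Q[A]$, which proves part 3. ∎

*Proof of Theorem 4:* In each part we fix $\xi,A,\gamma,\ell_0$ below, and these determine $B$. Then set

$$K=\frac{\eta\xi e^\varepsilon}{B},\qquad s=\Big\lceil\frac{2L}K\Big\rceil,\qquad C_4=\frac{2\alpha B}{(\alpha-2)\eta\xi}.$$

If $K<2$, then $C_4e^{-\varepsilon}>1$, and (6) gives

$$\mathrm{OPT}(S)\le\kappa Dn_1\le\kappa C_3D\,\mathrm{OPT}(T).$$

This proves part 1 for such $\varepsilon$ with $C=C_4$. In part 2 we will have $\sigma\le1/2$, so we can use $C_3=C_3(\alpha,1/2)$. As $D\ge2$, the choice $C=C_4(1+\log_2(\kappa C_3))$ then suffices.

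Assume now that $K\ge2$. Then $R\le1+K/2\le K$, so $BRq\le\eta\xi$. By Lemma 8 and Markov's inequality, $U\le\xi|W^*|$ with probability at least $1-\eta$. We work on this event. Since $s-1\le2L/K$, we also have

$$2^{\alpha(s-1)}\le D^{C_4e^{-\varepsilon}}. \tag{10}$$

*Part 1.* Take $\xi=1/2$ and $A=\gamma=1$, so that $B$ is an absolute constant. Let $\ell_0$ be the least power of two with $\ell_0^\alpha\ge2C_1$.

By maximality, every small core lies in a dyadic square of side $\ell_0$ and mass less than $\mu(4\ell_0)^\alpha$. At most $n_1$ such squares are occupied. Good cores are vacant. Adding the masses of the small, good, and spoiled cores gives

$$\tfrac12|W^*|\le\mu\Big((4\ell_0)^\alpha n_1+8^\alpha w(\mathcal V)+\Gamma w(\mathcal P)\Big).$$

By Lemma 7, the right side is at most $2^{\alpha(s-1)}\mathrm{OPT}(T)$ times a constant depending only on $\alpha,\mu,\sigma$. Since $\mathrm{OPT}(S)\le\kappa|W^*|$, (10) proves part 1.

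*Part 2.* Put $b=2^\alpha+2\alpha+3$, and choose the parameters in this order:

- a power of two $\xi\le1/4$ with $1+\kappa\xi\le(1+\eta)(1-b\kappa\xi)$;
- $A$ with $8^\alpha C_1A^{-\theta}\le\xi^2$;
- $\gamma$ with $2^{\alpha+1}C_2\Gamma\le\xi$, which is possible because $\alpha>2$;
- $\ell_0$ with $\ell_0^\alpha\ge\max(2C_1,\xi^{-3})$;
- $\sigma_0=(2(A+1)\ell_0)^{-\alpha}$.

Every station is now at distance at least $2(A+1)\ell_0$ from every PU. So $Q[A]$ contains no PU when $Q$ is occupied and $\ell_Q\le\ell_0$. In particular, $n_0=0$.

We construct a $T$-feasible set $W'\subseteq W^*$ in three steps.

First, apply Lemma 5 to the family of all cores and delete the cores outside $\mathcal F'$. The cores weigh at most $4^{-\alpha}|W^*|$ in total, so this deletes mass at most $2^\alpha\xi|W^*|$.

Second, delete the unlucky and spoiled cores. By Lemmas 7 and 8, this deletes mass at most $\xi|W^*|+\xi2^{\alpha(s-1)}\mathrm{OPT}(T)$.

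Third, divide each remaining large core $Q$ into $\xi^{-2}$ subsquares of side $\xi\ell_Q$. From a subsquare of mass $h$, keep $\lfloor(1-\zeta)h\rfloor$ stations, where

$$1-\zeta=(1-\xi)(1-2\xi)^\alpha .$$

We have $\zeta\le(2\alpha+1)\xi$, and there are at most $|W^*|/\ell_0^\alpha\le\xi^3|W^*|$ large cores. So this step deletes at most $(2\alpha+2)\xi|W^*|$ stations.

To check feasibility, fix $t\in T$. By (4), the remaining cores with $t\notin Q[A]$ place a load of at most $8^\alpha C_1A^{-\theta}/\xi\le\xi$ on $t$.

Any remaining core with $t\in Q[A]$ is large and good. If there is such a core, let $y$ be an active PU nearest to $t$. Lemma 8 gives $|t-y|\le\sqrt2\,\xi\ell_Q$ for every such $Q$. For points $z,z'$ in the same subsquare of $Q$, (9) then gives

$$|z-t|\ge|z'-y|-2\sqrt2\,\xi\ell_Q\ge(1-2\xi)|z'-y| .$$

Hence the load on $t$ from the kept stations of a subsquare is at most $(1-\zeta)(1-2\xi)^{-\alpha}=1-\xi$ times the load on $y$ from all its stations in $W^*$. The total load of $W^*$ on $y$ is at most 1. So these cores place a load of at most $1-\xi$ on $t$, and $W'$ is $T$-feasible.

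Each deleted station has value at most $\kappa$, and $|W^*|\le\mathrm{OPT}(S)$. Therefore

$$\mathrm{OPT}(T)\ge(1-b\kappa\xi)\,\mathrm{OPT}(S)-\kappa\xi\,2^{\alpha(s-1)}\mathrm{OPT}(T).$$

By the choice of $\xi$, this gives $\mathrm{OPT}(S)\le(1+\eta)2^{\alpha(s-1)}\mathrm{OPT}(T)$. Now (10) proves part 2. ∎

### C. Truthfulness

*Theorem 9:* LadderDSS is truthful and individually rational for every outcome of its coin flips.

*Proof:* The set $T$ does not depend on the bids. Once the coins are fixed, the SUs face the VCG auction for a fixed $T$. ∎

## VII. Performance Comparison

We first compare LadderDSS with the lower bound.

*Corollary 10:* Fix $\alpha>2$, $\mu\ge1$, $\sigma\in(0,1)$, $\kappa\ge1$, and $p\in(1/2,1)$. Consider the best worst-case ratio at confidence $p$ among $\varepsilon$-private schemes with outage $\beta$. The following hold whether or not truthfulness is required.

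1. If $1/(1+e^\varepsilon)\le\beta\le1/2$, this ratio is $D^{\Theta(e^{-\varepsilon})}$ up to a constant factor. It stays bounded as $D\to\infty$ if and only if $\varepsilon\ge\ln\ln D-O(1)$.
2. If $\beta<pe^{-\varepsilon}$, this ratio is $\Theta(D)$.

*Proof:* Part 1 combines Theorems 2, 3, 4, and 9. In part 2, Theorem 2 gives the lower bound. The VCG auction for $Y$ ignores $S$ and has ratio at most $\kappa C_3D$ by (6). ∎

Three examples show what happens when an ingredient is removed. All have unit valuations and concern $\varepsilon$-private schemes. In the first two, the outage satisfies $\beta<p$.

Without path loss, the factor $e^{-\varepsilon}$ multiplies $N$ instead of its exponent.

*Proposition 11:* Let $k=\lceil1/\sigma\rceil$, $J=\lfloor e^\varepsilon/(p-\beta)\rfloor+1$, and $N=Jr$ for an integer $r>2k$. If loads may be arbitrary numbers in $(0,\sigma]$, some network forces $\rho\ge N/(2kJ)$.

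*Proof:* Split the SUs into $J$ blocks of size $r$. PU $y_j$ receives load $1/r$ from each SU in block $j$, and $1/k$ from every other SU. Then $\mathrm{OPT}(\{y_j\})\ge r$, and a $\{y_j\}$-feasible set has at most $k$ members outside block $j$.

Suppose that $\rho<r/(2k)$. Under $\{y_j\}$, a strict majority of the winners then lies in block $j$ with probability at least $p-\beta$. These $J$ events are disjoint, contradicting Lemma 1. ∎

Next, the restriction to small $\sigma$ in part 2 of Theorem 4 cannot be dropped.

*Proposition 12:* Let $k\ge3$ be an integer, $\sigma=1/(k-1)$, and $N=Jk$. On some network satisfying (1) with $\mu=1$, any ratio below $1+\sigma$ requires $e^\varepsilon\ge(p-\beta)N/k$.

*Proof:* Define $r,\tau>0$ by $r+\tau=k^{1/\alpha}$ and $r-\tau=(k-1)^{1/\alpha}$. For distinct unit vectors $e_1,\dots,e_J$, put $k$ stations at $re_j$ and a PU $y_j$ at $-\tau e_j$.

At $y_j$, each station of cluster $j$ has load $1/k$, and all other loads lie in $(1/k,\sigma]$. So cluster $j$ is the only $\{y_j\}$-feasible set with more than $k-1$ members. A ratio below $k/(k-1)=1+\sigma$ forces this output with probability at least $p-\beta$. Apply Lemma 1. ∎

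Finally, the groups must be chosen adaptively. A *fixed-group scheme* partitions $Y$ in advance and tests each group as in Section V-A. It outputs a set that is feasible for the flagged PUs. This class includes randomized response on individual PUs and on any fixed clustering.

*Proposition 13:* Let $J\ge\max(2,\sigma^{-1/\alpha})$ be an integer, and let $D=\lceil(2J^2)^\alpha\rceil$. On some network satisfying (1) with $\mu=1$, every fixed-group scheme with $1+e^\varepsilon\le J$ has ratio at least $\sigma J=\Omega(D^{1/(2\alpha)})$ at any confidence $p>1/2$.

*Proof:* For $i=1,\dots,J$, put $D$ stations at $(iJ,0)$ and a PU at $(iJ,\sigma^{-1/\alpha})$. Then $\mathrm{OPT}(\emptyset)=JD$ and $\mathrm{OPT}(Y)\le J/\sigma$. All distances between stations and PUs are at most $2J^2$, so $\mathrm{OPT}(T)\le D$ whenever $T\ne\emptyset$. If $S\ne Y$, some cluster is at distance at least $J$ from all active PUs, so $\mathrm{OPT}(S)\ge J^2$.

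With $G$ groups, the probability that no test is flipped is $(1-q)^G$. If this is less than $p$, then the input $S=\emptyset$ forces $\rho\ge J$.

Otherwise $e^{-qG}>1/2$, so $G<1/q\le J$. Let $S$ contain one PU from each group. Then $S\ne Y$, yet all PUs are flagged with probability greater than $1/2$. This forces $\rho\ge\sigma J$. ∎

## VIII. Conclusion

Under the planar model of Section III, with fixed confidence and outage between $1/(1+e^\varepsilon)$ and $1/2$, the optimal welfare ratio for differential operation-time privacy is $D^{\Theta(e^{-\varepsilon})}$ up to a constant factor. A single cluster of stations gives the lower bound, and adaptive group tests match it on every network.

The result concerns one timeslot, and outage is guaranteed for each PU separately. Our constants are large, and the best constant in the exponent is not determined. It also remains open whether a truthful scheme can achieve the same tradeoff when valuations have unbounded ratio.
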